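# Finite verification of solution existence for pseudomonotone generalized variational inequalities with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a generalized variational inequality with a continuous pseudomonotone mapping, the method of Chen (*Fixed Point Theory Appl.* 2013:139) reveals whether a solution exists, but only through the limiting behavior of an infinite sequence. We give a projection method for upper semicontinuous pseudomonotone mappings on $R^n$ with compact convex values. It has the same limiting behavior, and it also proves existence after finitely many evaluations whenever the solution set is nonempty and bounded. For complementarity problems it needs $O(n\log(n\kappa))$ evaluations, where $\kappa$ is a condition number unknown to the method. On an arbitrary closed convex set the same bound holds up to a factor $\log 2n$, if the mapping is monotone or locally Lipschitz. On $R^n$ and on the orthant, every deterministic method needs $\Omega(n\log\kappa)$ evaluations in the worst case when $n\ge2$ and $\kappa\ge6\sqrt n$, and boundedness of the solution set cannot be dropped. Only evaluations of the mapping are counted.

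**MSC:** 90C33; 65K15; 90C60

**Keywords:** generalized variational inequalities; solution existence; multi-valued mapping; cutting planes; evaluation complexity

## 1 Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty subset of $R^n$ to each point of $X$. The generalized variational inequality $\mathrm{GVI}(F,X)$ asks for $x^*\in X$ and $v^*\in F(x^*)$ with

$$\langle v^*,x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$

We write $X^*$ for the set of all such $x^*$. When $X$ is unbounded, $X^*$ may be empty.

Existence has been studied both analytically [2] and by means of algorithms. On the analytic side, Crouzeix [3] showed that a pseudomonotone problem has a nonempty compact solution set exactly when no nonzero recession direction $d$ of $X$ satisfies $\langle v,d\rangle\le0$ for all $v\in F(X)$. This criterion involves the whole range of $F$.

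On the algorithmic side, Sun [4] and Wang, Xiu and Zhang [5] related solvability to the boundedness of an extragradient sequence. Chen [1] extended this to continuous pseudomonotone multi-valued mappings with compact convex values. His sequence converges to the solution nearest to the starting point if $X^*\neq\emptyset$, and tends to infinity otherwise. A Hilbert space version is given in [6]. In these results the verdict is a property of the entire sequence.

Other methods weaken the assumptions on $F$ or on $X$, but assume that the problem or its dual is solvable [7–10]. Recent ellipsoid methods find approximate solutions in polynomial time on compact sets, where existence is not in doubt. They use evaluations of a Lipschitz mapping [11] or resolvents of a multi-valued one [12], and when they fail they certify that the dual problem has no solution. The homogeneous algorithm of Andersen and Ye [13] detects infeasibility of monotone complementarity problems, using derivatives.

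This leaves open how many evaluations of $F$ are needed to prove that (1.1) is solvable. We answer this question when $F$ is pseudomonotone and upper semicontinuous with compact convex values, and each evaluation returns one arbitrary element of $F(x)$. The results are as follows.

- Our method keeps all conclusions of [1, Theorem 3.2]. If $X^*$ is nonempty and bounded, it also proves existence in finitely many steps (Theorem 3.2). It needs $O(n\log(n\kappa))$ evaluations on the orthant. It needs $O(n\log(2n)\log(n\kappa))$ on any $X$ if $F$ is monotone or locally Lipschitz. In each case $\kappa$ is a condition number specified in the theorem.
- If a convex body contains no solution, then $O(n\log(\kappa/\delta))$ evaluations certify the absence of solutions from its part at depth $\delta$, where $\kappa$ now depends on the body (Theorem 3.1). This is a finite counterpart of divergence to infinity.
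- For $n\ge2$ and $\kappa\ge6\sqrt n$, deterministic methods need $\Omega(n\log\kappa)$ evaluations for either task on $R^n$ and on the orthant, even for gradients of convex functions. Each such method also fails to stop on some problem with an unbounded solution set (Theorem 3.3).

To our knowledge, these are the first evaluation bounds for certifying solvability of pseudomonotone problems on unbounded sets.

Several ingredients are known. Our certificate is a finite form of the criterion in [3]. Projecting the starting point onto outer approximations goes back to Haugazeau [14], and all earlier cuts are retained as in [7, 8]. Upper semicontinuous mappings are treated in [9]. The center-of-gravity method and the resisting-oracle technique are classical [15], and perturbing $F$ by a constant vector is a standard device in stability theory [2, 16]. Our contribution rests on two observations. All cuts made in a compact convex region without solutions spare one common ball. Also, one search for such a ball can serve many orthogonal directions.

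Section 2 collects definitions and known facts. Section 3 states the algorithm and proves the upper and lower bounds. Section 4 discusses what remains open.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $P_K$ for the projection onto a nonempty closed convex set $K$. A convex body is a compact convex set with nonempty interior. The following property of $P_K$ is standard.

**Lemma 2.1** *For $x\in R^n$ and $z\in K$, we have $\|z-P_K(x)\|^2+\|P_K(x)-x\|^2\le\|z-x\|^2$.*

**Definition 2.1** The mapping $F$ is *monotone* if $\langle v-u,y-x\rangle\ge0$ for all $x,y\in X$, $u\in F(x)$, $v\in F(y)$. It is *pseudomonotone* if, for all such points, $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$.

Exchanging $x$ and $y$ and taking the contrapositive gives the strict form of pseudomonotonicity:

$$\langle u,y-x\rangle>0\ \Longrightarrow\ \langle v,y-x\rangle>0.\tag{2.1}$$

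**Assumption 2.1** The mapping $F$ is pseudomonotone and upper semicontinuous on $X$, with nonempty compact convex values.

This assumption is in force throughout. It implies that the graph of $F$ over a compact subset of $X$ is compact.

We translate the starting point $x^0\in X$ to the origin. We also assume that $X$ has nonempty interior. This loses no generality, since we may work in the linear span of $X$ and project the values of $F$ onto it. For $R>0$, let $Y_R=X\cap B(0,R)$, and let $Y_R^*$ be the solution set of $\mathrm{GVI}(F,Y_R)$. Each $Y_R$ is a convex body.

**Lemma 2.2** [17] *A generalized variational inequality on a nonempty compact convex set has a solution if its mapping is upper semicontinuous with nonempty compact convex values.*

**Lemma 2.3**

(i) *If $Y\subseteq X$ is nonempty, closed and convex, then $x\in Y$ solves $\mathrm{GVI}(F,Y)$ if and only if $\langle v,x-y\rangle\le0$ for all $y\in Y$ and $v\in F(y)$. In particular, $X^*$ and $Y_R^*$ are closed and convex.*

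(ii) *For $a\in R^n$, a solution $y$ of $\mathrm{GVI}(F-a,Y_R)$ with $\|y\|<R$ solves $\mathrm{GVI}(F-a,X)$.*

(iii) *If $y_j$ solves $\mathrm{GVI}(F-a_j,Y_R)$ and $a_j\to0$, then every cluster point of $\{y_j\}$ lies in $Y_R^*$.*

*Proof* Part (i) is Minty's lemma. Necessity follows from pseudomonotonicity. For sufficiency, apply the inequality at $x+t(y-x)$ and let $t\downarrow0$. This gives, for each $y\in Y$, some $u\in F(x)$ with $\langle u,y-x\rangle\ge0$. The minimax theorem then gives one $u$ that serves for all $y$. Part (ii) follows from the convexity of $X$, and (iii) from the compactness of the graph over $Y_R$. □

A *central cut* replaces a convex body $D$ with centroid $c$ by $\{z\in D\mid\langle g,z-c\rangle\le0\}$, where $g\ne0$. By Grünbaum's theorem [18], it multiplies the volume by at most $1-1/e<2^{-1/2}$. Comparing volumes gives the next lemma.

**Lemma 2.4** *Suppose that $D\subseteq B(0,T)$ and that the body left after $N$ successive central cuts contains a ball of radius $r$. Then $N\le2n\log_2(T/r)$.*

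We now define the condition number. For a unit vector $p$ and $\mu\in(0,1]$, let

$$K(p,\mu)=\{w\in R^n\mid\langle p,w\rangle\ge\mu\|w\|\}.$$

**Definition 2.2** A ball $B\subseteq X$ of positive radius is a *witness* for a set $E\subseteq R^n$ if

$$\langle v,w-y\rangle>0,\quad\forall y\in B,\ w\in E\cap X,\ v\in F(w).$$

We let $\kappa(\mu)$ be the infimum of all $s\ge2$ with the following property: for every unit vector $p$, the set $\{w\in K(p,\mu)\mid\|w\|\ge s\}$ has a witness of radius $1/s$ contained in $B(0,s)$.

Every $s>\kappa(\mu)$ has this property, and $\kappa$ is nonincreasing in $\mu$. It depends only on the directions of the values of $F$, not on their lengths. We put $\kappa_1=\kappa(1/(2\sqrt n))$.

## 3 Main results

The method obtains information only through *probes*. A probe at $w\in R^n$ is defined as follows.

- If $w\in X$, evaluate $F$ once to obtain some $v\in F(w)$. If $v=0$, the probe *finds a zero*, and $w\in X^*$. Otherwise it returns $g=v/\|v\|$.
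- If $w\notin X$, it returns $g=(w-P_X(w))/\|w-P_X(w)\|$.

A probe that returns $g$ records the *cut* $\{x\mid\langle g,x-w\rangle\le0\}$. In the second case this cut contains $X$. At any time, $C$ denotes the intersection of $X$ with all cuts recorded so far. Definition 2.2 gives the following fact.

$$\text{If }B\text{ is a witness for }E,\text{ then a probe in }E\text{ finds no zero, and its cut contains }B.\tag{3.1}$$

For a convex body $D$, the operation $\mathrm{Sweep}(D,N)$ repeats the following step $N$ times: probe the centroid of the current body, and intersect that body with the cut. It ends early if a zero is found.

The idea of the algorithm is to sweep balls around $x^0$, which pushes the iterates outward, while a second procedure tries to make $C$ bounded. Phase I of that procedure confines the recession cone of $C$ to a single cone $K(p,\mu)$. Phase II removes all recession directions in this cone.

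**Procedure V** The procedure stops, and announces that $X^*\neq\emptyset$, as soon as a zero has been found or $C$ is bounded.

*Phase I.* Set $s=2$ and $W=R^n$, and let $G$ be a matrix with no rows. While $W\ne\{0\}$, perform the following round.

(a) Set $T=3\sqrt n\,s$, $\gamma=1/(2sT)$, $\theta=\gamma^2/\sqrt n$, $j=\lceil\dim W/2\rceil$ and $D=B(0,s)$.

(b) For $i=1,\dots,j$, choose a unit vector $d_i\in W$ orthogonal to $d_1,\dots,d_{i-1}$ and to $g_1,\dots,g_{i-1}$. Probe $y+Td_i$, where $y$ is the centroid of $D$, and obtain $g$.

- If $\langle g,d_i\rangle\ge\gamma$, put $g_i=g$ and pass to the next $i$, keeping the current $D$.
- Otherwise replace $D$ by $\{z\in D\mid\langle g,z-y\rangle\le0\}$ and probe again with the same $d_i$.

If $D$ has been cut more than $2n\log_2(2s^2)$ times in this round, abandon the round, replace $s$ by $s^2$, and return to (a).

(c) Let $G'$ have rows $g_1,\dots,g_j$, and append these rows to $G$. Replace $W$ by the span of the right singular vectors of $G'|_W$ whose singular values are less than $\theta$, the kernel included.

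When $W=\{0\}$, let $a$ be minus the sum of the rows of $G$. Put $p=a/\|a\|$ and $\mu=\sigma_{\min}(G)/(4n)$, where $\sigma_{\min}(G)=\min_{\|x\|=1}\|Gx\|$.

*Phase II.* Start with $s=2/\mu$, and square $s$ after each sweep. For each $s$, run $\mathrm{Sweep}(D_s,N_s)$, where

$$D_s=\{w\in K(p,\mu/2)\mid\langle p,w\rangle\ge s,\ \|w\|\le5s/\mu\},\qquad N_s=\lfloor2n\log_2(5s^2/\mu)\rfloor+1.$$

If the recession cone of $X$ is $R^n_+$, Phase I is skipped, and Phase II is run with $p=(1,\dots,1)/\sqrt n$ and $\mu=1/\sqrt n$.

**Algorithm 3.1** Set $k=0$.

Step 1: Put $\delta_k=1/(k+1)$ and run $\mathrm{Sweep}\big(B(x^0,\|x^k-x^0\|+2\delta_k),\,n(k+1)\big)$. After each probe of this sweep, advance Procedure V by one probe, unless it has stopped.

Step 2: Let $x^{k+1}=P_C(x^0)$. Increase $k$ by one and go to Step 1.

We first show that the projection is defined and that the announcement is correct.

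**Lemma 3.1** *At all times $C$ is nonempty and contains $X^*$. If $C$ is bounded, then $X^*\ne\emptyset$.*

*Proof* The inclusion $X^*\subseteq C$ follows from Lemma 2.3(i). Choose $R$ so that $B(0,R)$ contains all points probed so far. By Lemmas 2.2 and 2.3(i), $\emptyset\ne Y_R^*\subseteq C$. If $C$ is bounded, we may take $R$ so large that $C$ lies in the interior of $B(0,R)$. Then $Y_R^*\subseteq X^*$ by Lemma 2.3(ii). □

The next lemma produces witnesses.

**Lemma 3.2**

(i) *Let $E\subseteq X$ be compact. Suppose that $y_0\in Y_R$ and $v_0\in F(y_0)$ satisfy $\langle v_0,w-y_0\rangle>0$ for all $w\in E$. Then $E$ has a witness contained in $Y_R$.*

(ii) *A compact convex set $D$ has a witness if and only if $D\cap X^*=\emptyset$.*

*Proof* (i) By (2.1), $\langle v,w-y_0\rangle>0$ for all $w\in E$ and $v\in F(w)$. The graph over $E$ is compact, so these inequalities persist when $y_0$ is replaced by any point of some neighborhood of $y_0$. That neighborhood meets the convex body $Y_R$ in a set containing a ball.

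(ii) By (1.1), a set with a witness contains no solution. Conversely, suppose that $D\cap X^*=\emptyset$, and put $E=D\cap X$. We may assume that $E\ne\emptyset$. Choose $R$ with $D$ in the interior of $B(0,R)$. By Lemma 2.3(ii), the nonempty compact convex sets $E$ and $Y_R^*$ are disjoint. Hence there are a unit vector $p$ and a number $\beta$ with $\langle p,\cdot\rangle<\beta$ on $Y_R^*$ and $\langle p,\cdot\rangle\ge\beta$ on $E$.

By Lemmas 2.2 and 2.3(iii), for small $\lambda>0$ the problem $\mathrm{GVI}(F-\lambda p,Y_R)$ has a solution $y_0$ with $\langle p,y_0\rangle<\beta$. Thus some $v_0\in F(y_0)$ satisfies

$$\langle v_0,w-y_0\rangle\ge\lambda\langle p,w-y_0\rangle>0,\quad\forall w\in E,$$

and (i) applies. □

It follows that central cuts alone can certify the absence of solutions, with no line search.

**Theorem 3.1** *Suppose that Assumption 2.1 holds, and let $D$ be a convex body with $D\cap X^*=\emptyset$. Then, for some $s\ge2$, the body $D$ has a witness of radius $1/s$, and both lie in $B(0,s)$. For any such $s$, any $\delta>0$ and any positive integer*

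$$N>2n\log_2(2s^3/\delta),$$

*the set $C$ obtained after $\mathrm{Sweep}(D,N)$ contains no point $z$ with $B(z,\delta)\subseteq D$.*

*Proof* The first statement follows from Lemma 3.2(ii). Let $B$ be the witness, and suppose that $z\in C$ and $B(z,\delta)\subseteq D$. Put $t=\delta/(2s)\le1/2$.

Every cut of the sweep contains $z$, and it contains $B$ by (3.1). It therefore contains the ball $z+t(B-z)$. This ball has radius $\delta/(2s^2)$ and lies in $B(z,\delta)\subseteq D$. Lemma 2.4 gives $N\le2n\log_2(2s^3/\delta)$, a contradiction. □

We turn to Procedure V, beginning with estimates of the condition number.

**Lemma 3.3** *Suppose that $X^*$ is nonempty and bounded.*

(i) *There are $R\ge1$ and $\lambda>0$ such that, for every unit vector $p$, the problem $\mathrm{GVI}(F-\lambda p,X)$ has a solution in $B(0,R)$. For a fixed $R$ with $X^*$ in the interior of $B(0,R)$, all sufficiently small $\lambda$ qualify.*

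(ii) *$\kappa(\mu)<\infty$ for every $\mu\in(0,1]$.*

(iii) *Let $R,\lambda$ be as in (i). Let $Y_R$ contain a ball of radius $r$, and let $M\ge\lambda$ bound the norms of the elements of $F(Y_R)$. Suppose that $F$ is $L$-Lipschitz on $Y_R$ in the Hausdorff metric, or that $F$ is monotone, in which case we put $L=0$. Then*

$$\kappa(\mu)\le\frac{\kappa_0}{\mu},\qquad\text{where }\kappa_0=\max\Big\{2R,\ \frac{9(M+LR)}{\lambda r}\Big\}.\tag{3.2}$$

*Proof* (i) Choose $R\ge1$ with $X^*$ in the interior of $B(0,R)$, and fix $x^*\in X^*\subseteq Y_R^*$. Suppose that $z\in Y_R^*$ has norm $R$. By Lemma 2.3(i) and (ii), the segment $[x^*,z)$ lies in $X^*$. Since $X^*$ is closed, $z\in X^*$, which is impossible.

By Lemma 2.3(iii), for all small $\lambda$ and all unit $p$, every solution of $\mathrm{GVI}(F-\lambda p,Y_R)$ therefore has norm less than $R$. Lemmas 2.2 and 2.3(ii) now give (i). Explicitly, there are $y_p\in Y_R$ and $v_p\in F(y_p)$ with

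$$\langle v_p,w-y_p\rangle\ge\lambda\langle p,w-y_p\rangle,\quad\forall w\in X.\tag{3.3}$$

(ii) Fix $p$ and $\mu$, and put $T=4R/\mu$. By (3.3) and Lemma 3.2(i), the compact set

$$E=\{w\in X\mid\|w\|=T,\ \langle p,w\rangle\ge2R\}$$

has a witness $B\subseteq Y_R$. We claim that $B$ is also a witness for $\{w\in K(p,\mu)\mid\|w\|\ge T\}$.

Let $w\in X$ belong to the latter set, and let $y\in B$. The segment $[y,w]$ contains a point $w'$ of norm $T$. The concave function $\langle p,\cdot\rangle-\mu\|\cdot\|$ is at least $-2R$ at both ends of the segment. Hence $\langle p,w'\rangle\ge\mu T-2R=2R$, so $w'\in E$. Consequently $\langle v',w'-y\rangle>0$ for all $v'\in F(w')$. If $w'=w$, this is the required inequality. Otherwise $w'-y$, $w-w'$ and $w-y$ are positive multiples of one another, and (2.1) gives $\langle v,w-y\rangle>0$ for all $v\in F(w)$. This proves the claim.

For $\mu\le1/2$, we have $K(p',2\mu)\subseteq K(p,\mu)$ whenever $\|p-p'\|\le\mu$. Applying the claim to a finite $\mu$-net of the unit sphere gives $\kappa(2\mu)<\infty$.

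(iii) Let $B_0\subseteq Y_R$ be a ball of radius $r$, and put $t=\lambda\mu/(9(M+LR))\le1/9$. The ball $(1-t)y_p+tB_0$ lies in $Y_R$ and has radius $tr$. Let $y=(1-t)y_p+tb$ with $b\in B_0$. Let $w\in X\cap K(p,\mu)$ with $\|w\|\ge2R/\mu$, and let $v\in F(w)$. By (3.3),

$$\langle v_p,w-y_p\rangle\ge\lambda\mu\|w\|/2.$$

If $F$ is monotone, then $\langle v,w-y_p\rangle\ge\lambda\mu\|w\|/2$ and $\langle v,w-b\rangle\ge-2M\|w\|$. Hence

$$\langle v,w-y\rangle\ge(\lambda\mu/4-2Mt)\|w\|>0.$$

If $F$ is Lipschitz, choose $v'\in F(y)$ with $\|v'-v_p\|\le2LRt$. Using $\|y-y_p\|\le2Rt\le t\|w\|$ and $\|w-y\|\le2\|w\|$, we obtain

$$\langle v',w-y\rangle\ge(\lambda\mu/2-Mt-4LRt)\|w\|>0,$$

and (2.1) gives $\langle v,w-y\rangle>0$.

In both cases the ball is a witness. Thus $\kappa(\mu)\le\max\{2R/\mu,1/(tr)\}$, which is (3.2). □

**Lemma 3.4** *Let $p$ be a unit vector, let $\mu\in(0,1]$, and suppose that $\kappa(\mu/2)<\infty$. Within $O(n\log(\kappa(\mu/2)/\mu))$ probes, Phase II either finds a zero or leaves $C$ with no nonzero recession direction in $K(p,\mu)$.*

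*Proof* Consider a sweep with $s>\kappa(\mu/2)$. All points of $D_s$ have norm at least $s$, so $D_s$ has a witness $B\subseteq B(0,s)$ of radius $1/s$. Suppose that, after this sweep, $C$ has a unit recession direction $d\in K(p,\mu)$.

Each vector $g$ returned in the sweep satisfies $\langle g,d\rangle\le0$. By (3.1), every cut of the sweep therefore contains the ball $B+(4s/\mu)d$. Each point $w$ of this ball satisfies $\langle p,w\rangle\ge3s$ and $\|w\|\le5s/\mu$, so the ball lies in $D_s$. Lemma 2.4 gives $N_s\le2n\log_2(5s^2/\mu)$, a contradiction.

The first parameter exceeding $\kappa(\mu/2)$ is at most $\max\{2/\mu,\kappa(\mu/2)^2\}$. Since $N_s=O(n\log s)$ and $\log s$ doubles after each sweep, the bound follows. □

**Lemma 3.5** *Suppose that $\kappa_1<\infty$, and put*

$$q=1+\lfloor\log_{4/3}n\rfloor,\qquad\mu_*=(n\kappa_1)^{-18q}.\tag{3.4}$$

*Within $O(nq\log\kappa_1)$ probes, either Procedure V stops or Phase I ends. In the latter case $2\mu_*\le\mu\le1$, and the recession cone of $C$ lies in $K(p,\mu)$.*

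*Proof* The vectors $d_i$ exist, because they are subject to $2(i-1)<\dim W$ linear conditions.

*Abandoned rounds.* We show that no round with $s>\kappa_1$ is abandoned. At any moment of such a round, let $d_1,\dots,d_i$ be the directions chosen so far, and put $p'=(d_1+\dots+d_i)/\sqrt i$. Every point $w$ probed in the round has the form $y+Td_l$ with $l\le i$ and $\|y\|\le s$. Hence

$$\langle p',w\rangle\ge T/\sqrt n-s=2s,\qquad s\le\|w\|\le4\sqrt n\,s.$$

All these points lie in $K(p',1/(2\sqrt n))$, so they have a common witness $B(y',1/s)\subseteq B(0,s)$. By (3.1), $\langle g,y'-w\rangle\le-1/s$ at each of these probes. Whenever $D$ is cut, it follows that

$$\langle g,y'-y\rangle\le T\langle g,d_l\rangle-1/s<T\gamma-1/s=-1/(2s).$$

Thus $D$ still contains $B(y',1/(2s))$. By Lemma 2.4, it has been cut at most $2n\log_2(2s^2)$ times, so the round is not abandoned.

Consequently $s\le\kappa_1^2$ throughout Phase I. Each round uses $O(n\log s)$ probes, and the abandoned rounds use $O(n\log\kappa_1)$ probes in total.

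*Completed rounds.* The $j\times j$ matrix $A=(\langle g_i,d_l\rangle)_{i,l}$ is triangular, with diagonal entries at least $\gamma$. Its rows have norm at most one, so its singular values are at most $\sqrt n$. Put $h=\lceil j/2\rceil$. If the $h$th largest singular value were less than $\theta$, then

$$\gamma^j\le\det A<n^{(h-1)/2}\theta^{\,j-h+1}\le n^{j/4}\theta^{\,j/2}=\gamma^j,$$

which is impossible. The $d_l$ are orthonormal vectors in $W$, so $G'|_W$ has at least $h\ge\dim W/4$ singular values that are at least $\theta$. The new subspace $W'$ therefore satisfies

$$\dim W'\le\tfrac34\dim W,\qquad\operatorname{dist}(x,W')\le\|G'x\|/\theta\quad\text{for }x\in W.$$

Hence at most $q$ rounds are completed, and $G$ has at most $4n$ rows. This proves the bound on the number of probes.

*The cone.* Suppose that before a completed round we have $\operatorname{dist}(x,W)\le\Lambda\|Gx\|$ for all $x\in R^n$, with $\Lambda\ge1$. Initially this holds with $\Lambda=1$. Let $G^+$ be the enlarged matrix. Since $\|G'\|\le\sqrt n$,

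$$\operatorname{dist}(x,W')\le\|x-P_Wx\|+\frac{\|G'P_Wx\|}{\theta}\le\Lambda\|Gx\|+\frac{\|G'x\|+\sqrt n\,\Lambda\|Gx\|}{\theta}\le\frac{3\sqrt n\,\Lambda}{\theta}\|G^+x\|.$$

Here $3\sqrt n/\theta=108n^2s^4\le108n^2\kappa_1^8$. When $W=\{0\}$, we obtain $\sigma_{\min}(G)\ge(108n^2\kappa_1^8)^{-q}$. Since $\kappa_1\ge2$,

$$\mu/2\ge(864n^3\kappa_1^8)^{-q}\ge\mu_*.$$

Also $\sigma_{\min}(G)\le\sqrt{4n}$, so $\mu\le1$.

Finally, let $d$ be a unit recession direction of $C$. All entries of $Gd$ are nonpositive, so

$$\langle a,d\rangle=\|Gd\|_1\ge\sigma_{\min}(G)>0.$$

If $a=0$, no such $d$ exists. Then $C$ is bounded and Procedure V has stopped. Otherwise $\|a\|\le4n$ gives $d\in K(p,\mu)$. □

We can now prove the main theorem. All implied constants are absolute.

**Theorem 3.2** *Suppose that Assumption 2.1 holds. Then Algorithm 3.1 is well defined, and the following statements hold whichever elements of $F$ the evaluations return.*

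(i) *For every $k$,*
$$\|x^{k+1}-x^k\|^2+\|x^k-x^0\|^2\le\|x^{k+1}-x^0\|^2.$$
*If $X^*\ne\emptyset$, then $x^k\to P_{X^*}(x^0)$. Otherwise $\|x^k-x^0\|\to\infty$.*

(ii) *If the algorithm announces that $X^*\ne\emptyset$, the announcement is true.*

(iii) *If $X^*$ is nonempty and bounded, the announcement is made after finitely many evaluations of $F$. Their number is*
$$O\big(n\log(\kappa(\mu_*)/\mu_*)\big),$$
*with $\mu_*$ as in (3.4). If, in addition, $F$ is monotone or locally Lipschitz, the number is*
$$O\big(n\log(2n)\log(n\kappa_0)\big),$$
*with $\kappa_0$ as in (3.2).*

(iv) *If $X^*$ is nonempty and bounded and the recession cone of $X$ is $R^n_+$, the number is $O(n\log(n\kappa_1))$, with no further assumption on $F$.*

*Proof* Lemma 3.1 shows that the algorithm is well defined, and it gives (ii).

(i) Recall that $x^0=0$. The set $C$ only shrinks, so Lemma 2.1 gives the expansion inequality. Hence $\|x^k\|$ increases to a limit $\rho$. Since $X^*\subseteq C$, we have $\rho\le\operatorname{dist}(0,X^*)$, where the distance to the empty set is $\infty$.

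Suppose that $\rho<\rho'<\operatorname{dist}(0,X^*)$ for some $\rho'$. By Lemma 3.2(ii), $B(0,\rho')$ has a witness. For large $k$, the ball swept in Step 1 lies in $B(0,\rho')$. Theorem 3.1 then applies to it with a value of $s$ independent of $k$. Moreover, $n(k+1)>2n\log_2(2s^3/\delta_k)$ for large $k$. Therefore

$$\|x^{k+1}\|>\|x^k\|+\delta_k$$

for all large $k$. This contradicts $\rho<\infty$, because $\sum_k\delta_k=\infty$.

Thus $\rho=\operatorname{dist}(0,X^*)$, which settles the case $X^*=\emptyset$. If $X^*\ne\emptyset$, put $x^*=P_{X^*}(0)$. Lemma 2.1 gives $\|x^*-x^k\|^2\le\|x^*\|^2-\|x^k\|^2\to0$.

(iii) and (iv) Up to the announcement, the algorithm makes at most $2N+1$ probes if Procedure V makes $N$. Each probe uses at most one evaluation. By Lemma 3.3(ii), $\kappa(\mu)$ is finite for every $\mu$.

If the recession cone of $X$ is $R^n_+$, it lies in $K(p,1/\sqrt n)$ for the prescribed $p$. Lemma 3.4 shows that, within $O(n\log(n\kappa_1))$ probes, a zero is found or $C$ has no nonzero recession direction. In the latter case the nonempty closed convex set $C$ is bounded. This proves (iv). It also gives the first bound in (iii) for this case, since $\mu_*\le1/(2\sqrt n)$.

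For any other $X$, apply Lemma 3.5 and then Lemma 3.4. Phase II uses $O(n\log(\kappa(\mu_*)/\mu_*))$ probes, because $\mu/2\ge\mu_*$. This bound also covers Phase I, because $\log(1/\mu_*)=18q\log(n\kappa_1)$.

Finally, a locally Lipschitz mapping is Lipschitz on $Y_R$, so (3.2) holds in both special cases. It gives $\kappa_1\le2\sqrt n\,\kappa_0$ and $\kappa(\mu_*)\le\kappa_0/\mu_*$. Hence $\log(\kappa(\mu_*)/\mu_*)=O(q\log(n\kappa_0))$, which is the second bound in (iii). □

**Remark 3.1** The $2n$ cones $K(\pm e_i,1/\sqrt n)$ cover $R^n$. If Phase II is run on all of them, one probe at a time in rotation, Lemma 3.4 gives the alternative bound $O(n^2\log(n\kappa_1))$ whenever $X^*$ is nonempty and bounded. The purpose of Phase I is to avoid the extra factor $n$.

We conclude with lower bounds. Let $\mathcal F$ be the class of gradients of continuously differentiable convex functions on $R^n$. These mappings satisfy the assumptions of [1] as well as Assumption 2.1. A *sound method* is a deterministic rule that chooses evaluation points adaptively and whose announcements are true for every $F\in\mathcal F$.

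**Theorem 3.3** *Let $n\ge2$, let $X=R^n$ or $X=R^n_+$, and let $x^0=0$. Let $s\ge6\sqrt n$ and $N=(n-1)\lfloor\log_3(s/2)\rfloor$. For every sound method, each of the following occurs for some $F\in\mathcal F$.*

(i) *The set $X^*$ is nonempty and bounded, and $\kappa(\mu)\le s$ for all $\mu$, but the method does not announce $X^*\ne\emptyset$ within $N$ evaluations.*

(ii) *The set $X^*$ is empty, and $D=[-1,3]^n$ satisfies the hypotheses of Theorem 3.1 with this $s$, but the method does not announce $X^*\cap[0,2]^n=\emptyset$ within $N$ evaluations.*

(iii) *The set $X^*$ is nonempty and unbounded, and the method never announces $X^*\ne\emptyset$.*

*Proof* Let $\phi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. For a nonempty closed convex set $A$, the function $h_A=\phi(\operatorname{dist}(\cdot,A))$ is convex and $C^1$. It vanishes exactly on $A$, and $\|\nabla h_A\|\le1$.

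*An update rule.* Given nonnegative convex $C^1$ functions $f,h$ and numbers $\alpha,\eta\in(0,1]$, define

$$\tilde f=f+\alpha\big[\phi(\eta(1+h)-f)-\phi(\eta)\big].\tag{3.5}$$

The function $(a,b)\mapsto a+\alpha\phi(b-a)$ is convex and nondecreasing in each variable. Hence $\tilde f$ is convex and $C^1$, and

$$\tilde f\ge\alpha\big[\phi(\eta(1+h))-\phi(\eta)\big],\quad\text{with equality where }f=0.\tag{3.6}$$

If $\{h=0\}\subseteq\{f=0\}$, then $\tilde f$ is therefore nonnegative and vanishes exactly on $\{h=0\}$. Also, given finitely many points at which $f>0$, we can choose $\eta$ so small that $\nabla\tilde f=\nabla f$ at all of them.

*The adversary.* Write $x=(x',t)\in R^{n-1}\times R$. Start with $Q=[0,1]^{n-1}$ and $f=h_{Q\times R}$. When the method asks for its $j$th evaluation, at a point $w$, proceed as follows.

1. Trisect the box $Q$ along its next coordinate, in cyclic order. Replace $Q$ by one of the two outer closed thirds that does not contain $w'$.
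2. Update $f$ by (3.5) with $h=h_{Q\times R}$ and $\alpha=\alpha_j=2^{-j-1}$, choosing $\eta$ so that all earlier answers are preserved.
3. Answer $\nabla f(w)$.

By induction, $f$ vanishes exactly on $Q\times R$, and it is positive at all points asked so far. If the method stops asking, continue the construction with arbitrary points.

At any stage, one further update that preserves all answers can be made in two ways.

- Taking $h=h_{Q\times[1,2]}$ gives a function $f^+$ whose set of minimizers is $Q\times[1,2]$.
- Taking $h=e^{-t}$ gives a function $f^-$. By (3.6), $f^-(y)<f^-(w)$ whenever $y\in Q\times R$ and $y_n>w_n$. In particular, $f^-$ has no minimizer on $X$.

The method cannot distinguish $\nabla f^+$ from $\nabla f^-$ up to that stage. Being sound, it can have announced neither $X^*\ne\emptyset$ nor $X^*\cap[0,2]^n=\emptyset$.

*Proof of (i) and (ii).* After $N$ evaluations, $Q$ is a cube of side at least $2/s$. For a convex $C^1$ function $\psi$, the inequality $\psi(y)<\psi(w)$ implies $\langle\nabla\psi(w),w-y\rangle>0$.

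For $F=\nabla f^+$, a ball of radius $1/s$ in $Q\times[1,2]$ is thus a witness for $\{w\mid\|w\|\ge s\}$. For $F=\nabla f^-$, a ball of radius $1/s$ in $Q\times[4,5]$ is a witness for $D$. Both balls and $D$ lie in $B(0,s)$. This proves (i) and (ii).

*Proof of (iii).* Continue the construction forever, obtaining functions $f_j$ and boxes that shrink to a point $a$. Differentiating (3.5) gives, by induction, $\|\nabla f_j\|\le1$ and $\|\nabla f_j-\nabla f_{j-1}\|\le2\alpha_j$. All $f_j$ vanish on $\{a\}\times R$. Hence they converge to a convex $C^1$ function $f_\infty$ whose gradient agrees with every answer.

Since $\phi$ is nondecreasing and $1$-Lipschitz, (3.5) also gives $f_j\ge(1-\alpha_j)f_{j-1}$. Thus $f_\infty\ge f_j/2$ for all $j$, and the minimizers of $f_\infty$ form exactly the line $\{a\}\times R$. For $F=\nabla f_\infty$, the solution set is nonempty and unbounded. As shown above, existence is not announced at any finite stage. □

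For $s\ge6\sqrt n$, we have $\log(ns)=O(\log s)$. Theorem 3.3 therefore shows that Theorem 3.2(iv), and Theorem 3.1 with $\delta=1$, are optimal up to constant factors. On $R^n$, Theorem 3.2(iii) is optimal up to the factor $\log 2n$ among problems with $\sup_\mu\kappa(\mu)\le s$.

## 4 Discussion

Chen [1] remarks that the termination criterion of his method is difficult to execute. The tests used here involve only $X$ and finitely many recorded halfspaces, and they also yield certified error bounds. Suppose that $C\subseteq B(0,T)$ and that $X^*$ lies in the open cube $\{x\mid\|x-c\|_\infty<\varepsilon\}$. The $2n$ sets

$$\{x\in B(0,T+\varepsilon)\mid\pm(x_i-c_i)\ge\varepsilon\}$$

contain no solution. By Theorem 3.1 with $\delta=\varepsilon$, sufficiently long sweeps on those with nonempty interior confine $C$ to the concentric cube of half-width $2\varepsilon$. When the solution is unique, taking $c=x^k$ for large $k$ thus certifies $\|x^k-x^*\|_\infty<2\varepsilon$.

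Our bounds count evaluations of $F$ only. Centroids, projections and the test for boundedness of $C$ are treated as exact operations, and we make no claim about their arithmetic cost. For a general $X$ and a mapping that is neither monotone nor locally Lipschitz, the bound in Theorem 3.2(iii) is finite, but it depends on $\kappa$ at the small argument $\mu_*$. We do not know whether $O(n\log(n\kappa_1))$ evaluations suffice on every closed convex set, or whether randomization can improve on the lower bound.
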